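# Worst-Case Recognition of the Energies that Are Cut Functions up to a Relabeling

Claude

*Autonomous unpublished manuscript*

## Abstract

A pairwise energy belongs to Charpiat's family $\mathcal F_0$ when it becomes a cut function after the labels of each variable are matched one-to-one with the states of a group of nodes. Membership was known to be testable in linear time almost surely, that is, for generic coefficients. We give a deterministic algorithm that is correct on every input and also builds the graph. It runs in linear time when the number of labels is bounded. Otherwise its cost depends on *twins*, labels that no interaction tells apart. For data size $N$, the cost is $O(N\log N)$ without twins, polynomial when the classes of twins have bounded size, and $N^{O(\log N\log\log N)}$ in all cases.

We then allow supplementary nodes, keeping the coding of labels one-to-one. Recognition becomes NP-hard, already for pairwise energies with at most 16 labels per variable.

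## Introduction

Whether an energy can be minimized by a minimum cut depends on how its labels are written in binary. The classical constructions fix this coding in advance, with one node per binary variable [13] or a chain of nodes per ordered label set [11, 17]. Their limits are studied in [20], and those of more general codings in [12]. When the coding is unknown, it has to be recovered from the tables of the energy. For binary variables this amounts to testing the balance of a signed graph [9, 10]. For chains, Schlesinger [16] finds suitable label orders in polynomial time. Green and Cohen [8] consider the analogous renaming problem for hard constraints.

Charpiat [3] described all energies obtainable from graphs as partial minima of a generating family $\mathcal F_0$, in which $2^q$ labels are coded by $q$ nodes through an arbitrary bijection. This family contains energies that no total ordering of the labels makes submodular. His main algorithmic result [3, Prop. 4] recognizes $\mathcal F_0$ in linear time almost surely. The proof needs positive couplings and rows without ties. Sparse or symmetric interactions, including those in the experiments of [3], fall in the excluded null set. To our knowledge no efficient worst-case test was known.

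The difficulty is that a degenerate variable may have many unrelated codings, and choosing one per variable looks like a general constraint satisfaction problem. We prove that no backtracking is needed: if the energy is in $\mathcal F_0$, then *any* locally acceptable codings become globally valid after some nodes are flipped. This removes the words "almost surely" for every fixed number of labels, and for any common number of labels when there are no twins. For unbounded classes of twins our bound is quasi-polynomial, and we do not know whether it can be made polynomial.

Section 1 sets the notation. Section 2 reduces recognition to independent one-variable problems. Section 3 solves these problems and states the main result, Proposition 5. Section 4 turns to supplementary nodes, whose study was left open in [3], and shows that they make recognition NP-hard.

## 1. Energies, interpretations and twins

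### 1.1. The family $\mathcal F_0$

We consider, up to an additive constant, energies

$$E(x)=\sum_i D_i(x_i)+\sum_{\{i,j\}}V_{i,j}(x_i,x_j),\qquad x_i\in X_i. \tag{1}$$

Put $L_i=\#X_i$. The data size is $N=\sum_i L_i+\sum_{\{i,j\}}L_iL_j$, where the second sum runs over pairs of neighbors. We count arithmetic operations and comparisons, and logarithms are in base 2.

In time $O(N)$, the energy can be put in *canonical form*, in which every $D_i$ and every row and column of every $V_{i,j}$ has mean zero. This form is unique [3, Prop. 2]. Until Section 4 we assume this form, and that $L_i=2^{q_i}\ge2$.

Variable $i$ receives the nodes $(i,1),\dots,(i,q_i)$. An *interpretation* of it is a bijection $\sigma_i=(\sigma_i^1,\dots,\sigma_i^{q_i})$ from $X_i$ to the set of states $\{-1,1\}^{q_i}$. To *flip* a node is to negate its coordinate.

**Definition 1: The generating family** (as characterized in [3, Prop. 3]). *The energy $E$ is in $\mathcal F_0$ if there are interpretations, called valid, such that*

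$$D_i=\sum_k h_i^k\sigma_i^k-\sum_{k<l}J_i^{k,l}\sigma_i^k\sigma_i^l,\qquad V_{i,j}(x,y)=-\sum_{k,l}J_{i,j}^{k,l}\,\sigma_i^k(x)\,\sigma_j^l(y), \tag{2}$$

*with real fields $h$ and non-negative couplings $J$.*

The graph is read from (2). A coupling gives an undirected edge of weight $2J$, and a field gives an edge of weight $2|h|$ to the source or the sink.

We call the $J_i^{k,l}$ *internal* couplings and the $J_{i,j}^{k,l}$ *cross* couplings. A *quadratic* is a polynomial of degree at most two on the states. It is *ferromagnetic* if its couplings are non-negative.

A system of real couplings $J_{ab}$ between nodes is *balanced* if some signs $\varepsilon_a$ satisfy $\varepsilon_a\varepsilon_bJ_{ab}\ge0$ for all $a,b$. Propagating signs along the non-zero couplings decides this, and finds the signs, in linear time [9, 10].

### 1.2. Twins

The *profile* of a label $x\in X_i$ is the concatenation $\phi_i(x)=(V_{i,j}(x,y))_{j,y}$ of its rows in all the matrices incident to $i$.

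**Definition 2: Twins.** *Two labels of a variable are twins if their profiles are equal. We write $\mu_i$ for the largest size of a class of twins in $X_i$. A twin permutation is a permutation of $X_i$ that preserves each class.*

Equivalently, replacing a label by its twin changes $E$ by an amount that does not depend on the other variables. A variable without neighbors has $\mu_i=L_i$. A variable with a generic interaction in the sense of [3] has $\mu_i=1$.

## 2. Reducing to one variable at a time

### 2.1. Reading the interactions

Call $\sigma_i$ *linear* if $\phi_i=\sum_k\sigma_i^kv^k$ for some vectors $v^k$. Valid interpretations are linear by (2).

The procedure below is a vector version of the recovery of the numbers $\beta_k$ in [3], applied to all incident matrices at once. The uniqueness of the $v^k$ up to signs is a known fact about subset sums; see [4].

**Proposition 1: Linear interpretations.** *Let a variable have $L$ labels, with profiles of length $m$. In time $O(L(m+\log L))$ one can find a linear interpretation or conclude that none exists. Any two linear interpretations differ by a renumbering of the nodes, flips, and a twin permutation.*

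*Proof:* We solve the more general equation $\phi=c+\sum_k\sigma^kv^k$. For profiles, averaging over the labels gives $c=0$.

Order $\mathbb R^m$ lexicographically, and sort the multiset $\Phi$ of values of $\phi$. We do so by three-way splits around the median of the current coordinate [1]. At each split, an entry either advances by one coordinate or lands in a group at most half as large. Sorting therefore costs $O(L(m+\log L))$.

Suppose that a solution exists. After flips and renumbering, $0\le v^1\le\dots\le v^q$. The two least entries of $\Phi$ then differ by $2v^1$, and

$$\Phi=\Phi'\uplus(\Phi'+2v^1),$$

where $\Phi'$ is the multiset of values of $c-v^1+\sum_{k\ge2}\pm v^k$. This splitting is forced: the least entry not yet paired belongs to $\Phi'$, and its partner exceeds it by $2v^1$. The partners come in non-decreasing order. Two pointers thus find the splitting, or detect that there is none, in $O(L)$ vector operations.

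Set $\sigma^1=-1$ on the labels placed in $\Phi'$ and $\sigma^1=1$ on their partners. Recurse on $\Phi'$, and copy the remaining coordinates to the partners. The sizes halve, so the total cost is as stated. If no step fails, the output is a solution, by induction.

If a solution exists, no step fails, and the procedure recovers its normalized vectors $v^k$ from $\Phi$ alone. These vectors are therefore unique. Two interpretations with the same vectors assign each state to labels with equal profiles, so they differ by a twin permutation. □

### 2.2. Bundles and local solutions

Suppose that every variable has a linear interpretation $\sigma_i$. The columns of $V_{i,j}$ lie in the span of the $\sigma_i^k$, and its rows lie in the span of the $\sigma_j^l$. Hence $V_{i,j}$ has the form (2), with couplings of arbitrary signs. Each coupling is $-1/4$ times a mixed second difference, so it is read from four entries.

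Twin permutations do not change the cross couplings. By Proposition 1, these couplings must be balanced if $E\in\mathcal F_0$. If they are balanced, we flip nodes to make them non-negative, and call the resulting $\sigma_i$ the *reference interpretations*.

A *bundle* is a connected component of the graph formed on all the nodes by the positive cross couplings. A node is *active* if it carries a positive cross coupling.

**Definition 3: Local solution.** *A local solution at $i$ is a pair $(\tau,\varepsilon)$ such that:*

- *$\tau=\sigma_i\circ\pi$ for a twin permutation $\pi$;*
- *$\varepsilon\in\{-1,1\}^{q_i}$ takes equal values on nodes of $i$ that lie in the same bundle;*
- *$D_i$ is a ferromagnetic quadratic in the coordinates $\varepsilon^k\tau^k$.*

This definition does not involve the choices made at the other variables.

### 2.3. All local solutions fit together

Two local solutions may have very different internal couplings. We show that they nevertheless constrain the signs of the bundles in the same way, because these constraints are signs of covariances that do not depend on the interpretation.

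We need a strict form of the FKG inequality [5]. We prove it by the classical duplication of variables, as in [14].

**Lemma 1: Strict correlations.** *Let $f$ be a ferromagnetic quadratic with arbitrary fields, and draw a state $s$ with probability proportional to $e^{-f(s)}$. Then $\operatorname{Cov}(s^k,s^l)\ge0$. The inequality is strict if a path of positive couplings joins $k$ to $l$.*

*Proof:* The case $k=l$ is clear. For an independent copy $\tilde s$ of $s$,

$$2\operatorname{Cov}(s^k,s^l)=\mathbb E\,[(s^k-\tilde s^k)(s^l-\tilde s^l)].$$

Condition on the set $\Delta$ where the copies differ and on their common values outside $\Delta$. In $f(s)+f(\tilde s)$, the fields on $\Delta$ and the couplings leaving $\Delta$ cancel. The restriction of $s$ to $\Delta$ thus has weights proportional to $\exp\big(2\sum_{\{a,b\}\subseteq\Delta}J_{ab}s^as^b\big)$.

The product inside the expectation is $4s^ks^l$ if $k,l\in\Delta$, and zero otherwise. Expand the exponential as a power series. Its coefficients are non-negative, and every monomial has a non-negative sum over the cube. Each conditional expectation is therefore non-negative. With positive probability $\Delta$ contains all the nodes, and then a path from $k$ to $l$ contributes a positive term. □

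**Proposition 2: From local to global.** *Fix reference interpretations, and assume $E\in\mathcal F_0$. Then every variable has a local solution. Moreover, for every choice of local solutions $(\tau_i,\varepsilon_i)$, the internal and cross couplings of the interpretations $\tau_i$ together form a balanced system.*

*Proof:* Take valid interpretations. By Proposition 1, after renumbering, their coordinates are $\bar\varepsilon_i^k\bar\tau_i^k$, where $\bar\tau_i$ is $\sigma_i$ composed with a twin permutation. The cross couplings are non-negative both before and after the flips $\bar\varepsilon$, so $\bar\varepsilon$ is constant on each bundle. Thus $(\bar\tau_i,\bar\varepsilon_i)$ is a local solution.

Fix $i$, and let $(\tau,\varepsilon)$ be any local solution at $i$. Let $c_k\ge0$ be the sum of the cross couplings at node $(i,k)$. For a bundle $K$ containing a node of $i$, define a function on $X_i$ by

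$$g_K(x)=-\sum_{(j,l)\in K,\ j\ne i}\ \frac1{L_j}\sum_{y\in X_j}V_{i,j}(x,y)\,\sigma_j^l(y),$$

where absent matrices count as zero. This function does not depend on $(\tau,\varepsilon)$. The $\sigma_j^l$ are orthogonal, and a positive cross coupling never leaves a bundle. Hence

$$g_K=\sum_{k:\,(i,k)\in K}c_k\tau^k=\varepsilon_K\sum_{k:\,(i,k)\in K}c_k\,(\varepsilon^k\tau^k), \tag{3}$$

where $\varepsilon_K$ is the common value of $\varepsilon$ on $K$. The same formula holds for $(\bar\tau_i,\bar\varepsilon_i)$.

Draw $x\in X_i$ with probability proportional to $e^{-D_i(x)}$. Let $C$ be a connected component of the graph of non-zero internal couplings of $\tau$. Suppose that $C$ contains an active node of $K$ and an active node of $K'$. Applying (3) and Lemma 1 to each of the two local solutions gives

$$\varepsilon_K\varepsilon_{K'}\operatorname{Cov}(g_K,g_{K'})>0,\qquad \bar\varepsilon_K\bar\varepsilon_{K'}\operatorname{Cov}(g_K,g_{K'})\ge0 .$$

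Therefore $\varepsilon_K\bar\varepsilon_K=\varepsilon_{K'}\bar\varepsilon_{K'}$. In other words, $\varepsilon^k\bar\varepsilon_i^k$ takes a single value $\eta_C$ on the active nodes of $C$. Put $\eta_C=1$ if $C$ has no active node.

Multiply $\varepsilon$ by $\eta_C$ on each component $C$. The new signs still make the internal couplings of $\tau$ non-negative, and they agree with $\bar\varepsilon$ on every active node. Once this is done at every variable, the cross couplings are non-negative too. □

## 3. Recognizing $\mathcal F_0$ in the worst case

It remains to find one local solution for a given variable, whose index we now drop.

Call a quadratic $f$ a *fit* if, for each class $Y$ of twins, the values of $f$ on $\sigma(Y)$ and the values of $D$ on $Y$ agree as multisets. Matching equal values turns a fit into an interpretation $\tau=\sigma\circ\pi$ with $D=f\circ\tau$. Conversely, every local solution comes from a fit.

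Given $f$, we can test in time $L^{O(1)}$ whether it is a fit. Finding suitable signs $\varepsilon$ is then a balance test on $q$ nodes, with an additional positive link between any two nodes of the same bundle.

If $\mu=1$, the only candidate is $D\circ\sigma^{-1}$. The fast Walsh transform gives its coefficients, so the local problem costs $O(L\log L)$.

For $\mu>1$ we give two methods. Both identify a state with the set $S\subseteq[q]=\{1,\dots,q\}$ of its positive coordinates. A quadratic then reads

$$f(S)=\sum_{|A|\le2}\theta_A\,\mathbf 1_{A\subseteq S},$$

with $d=1+q(q+1)/2$ coefficients. It is ferromagnetic exactly when $\theta_A\le0$ for all $|A|=2$, and in that case it is submodular.

### 3.1. Small classes of twins

The sum of a fit over each class is known. When the classes are small, these linear equations leave few degrees of freedom.

**Proposition 3: Few twins.** *All fits can be listed in time $L^{4\log^2\mu+O(1)}$.*

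*Proof:* Let $Z$ be the space of quadratics whose sum over each $\sigma(Y)$ is zero. We first show that

$$\dim Z\le4q\log\mu. \tag{4}$$

Choose a linear form that separates distinct profiles, and let $a_k$ be its value on $v^k$. Flips preserve the space of quadratics, so in proving (4) we may assume $a_k\ge0$. Two states lie in the same class exactly when they have the same *weight* $a(S)=\sum_{k\in S}a_k$.

A *relation* is a pair of disjoint sets of equal weight, each of size at most two, and not both empty. Take a maximal family of $t$ relations with pairwise disjoint supports. Choosing one side of each relation and taking the union gives $2^t$ distinct states of equal weight. Hence $t\le\log\mu$.

Let $R$ be the set of indices outside these supports, so that at most $4t$ indices are missing from $R$. The subsets of $R$ of size at most two have distinct weights. Otherwise, removing the common part of two such subsets would give a further relation.

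Let $f\ne0$ be a quadratic that involves only indices of $R$, and let $A_0$ be the lightest set with $\theta_{A_0}\ne0$. No state in the class of $A_0$ contains a heavier set. On that class, $f(S)=\theta_{A_0}\mathbf 1_{A_0\subseteq S}$, whose sum is not zero. Thus $f\notin Z$. It follows that $\dim Z$ is at most the number of monomials involving an index outside $R$. This number is at most $4tq$, which proves (4).

By Gaussian elimination, select $\dim Z$ states such that an element of $Z$ vanishing on them is zero. A fit is determined by its class sums and its values at these states. Each such value has at most $\mu$ possibilities. We therefore solve and test at most $\mu^{4q\log\mu}=L^{4\log^2\mu}$ linear systems. □

### 3.2. Arbitrary classes of twins

For large $\mu$, we reconstruct a ferromagnetic quadratic from the multiset of its values alone, reading them in increasing order. The states that bring new information turn out to have a special form.

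For an injective submodular $f$ and disjoint sets $A,B$, let $M_f(A,B)$ be the minimizer of $f$ among the sets that contain $A$ and avoid $B$. The next lemma adapts the argument of Nägele, Sudakov and Zenklusen [15], which builds on [7], from congruence constraints to a polynomial constraint.

**Lemma 2: Four indices suffice.** *Let $f$ be injective and submodular, and let $g$ be a non-zero quadratic. The minimizer $S$ of $f$ on $\{g\ne0\}$ equals $M_f(A,B)$ for some $A,B$ of size at most two.*

*Proof:* For $A\subseteq S$ with $|A|\le2$, let $T_A$ minimize $f$ among the sets between $A$ and $S$. For every $W\subseteq S$,

$$f(W\cap T_A)\le f(W)+f(T_A)-f(W\cup T_A)\le f(W).$$

Suppose that no $T_A$ equals $S$. Any intersection $T$ of one or more of the $T_A$ is then a proper subset of $S$. Iterating the inequality gives $f(T)\le f(S)$, which is strict by injectivity. Hence $g(T)=0$.

On the other hand, summing over the non-empty families $\mathcal A$ of such sets $A$, we have

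$$g(S)=\sum_{\mathcal A}(-1)^{|\mathcal A|+1}\,g\Big(\bigcap_{A\in\mathcal A}T_A\Big).$$

It suffices to check this for the monomial indexed by a set $A_0$ of size at most two. The right side is then $1-\prod_A(1-\mathbf 1_{A_0\subseteq T_A})$. This is $1$ if $A_0\subseteq S$, because $A_0\subseteq T_{A_0}$, and it is $0$ otherwise. We obtain $g(S)=0$, a contradiction. So $T_A=S$ for some $A$.

The same argument applied to complements gives a set $B$ of size at most two such that $S$ minimizes $f$ between $S$ and $[q]\setminus B$. For any $W$ containing $A$ and avoiding $B$,

$$f(W)\ge f(W\cap S)+f(W\cup S)-f(S)\ge f(S).\qquad\square$$

We also use Warren's theorem [19]: if $m\ge n$, then $m$ real polynomials of degree at most $\delta\ge1$ in $n$ variables take at most $(4e\delta m/n)^n$ sign vectors without zero entries.

**Proposition 4: Reconstruction from unordered values.** *At most $(4eqd^4)^d$ ferromagnetic quadratics on $q$ nodes have a given multiset of values. They can be listed in time $2^{O(q^2\log(2q))}$.*

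*Proof:* Let $\chi(S)\in\{0,1\}^d$ list the monomials evaluated at $S$. These vectors span $\mathbb R^d$. Call a sequence $(S_1,\dots,S_t)$ *greedy* if there is an injective ferromagnetic $f$ such that each $S_r$ minimizes $f$ among the sets $S$ with

$$\chi(S)\notin\operatorname{span}\big(\chi(S_1),\dots,\chi(S_{r-1})\big). \tag{5}$$

Every greedy sequence extends to one of length $d$.

*Counting the sequences.* Some quadratic $g$ vanishes on $S_1,\dots,S_{r-1}$ and not on $S_r$. Every set with $g\neq0$ satisfies (5), so $S_r$ minimizes $f$ on $\{g\ne0\}$. By Lemma 2, $S_r$ is an entry of the table $(M_f(A,B))_{|A|,|B|\le2}$. This table has at most $d^2$ entries, so it accounts for at most $d^{2d}$ sequences of length $d$.

To count the tables, take a variable $y_C$ for each set $C$ of size at most two. For disjoint $A,B$ of size at most two and $k\in[q]$, put

$$P_{A,B,k}(y)=\sum_{A\subseteq S\subseteq[q]\setminus B}(2\cdot\mathbf 1_{k\in S}-1)\prod_{C\subseteq S,\ |C|\le2}y_C .$$

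At $y_C=e^{-\beta\theta_C}$, the product equals $e^{-\beta f(S)}$. For large $\beta$, the polynomial is therefore positive if $k\in M_f(A,B)$ and negative otherwise. The table is thus determined by a sign vector of at most $qd^2$ fixed polynomials of degree at most $d$ in $d$ variables. By Warren's theorem there are at most $(4eqd^2)^d$ tables. Hence there are at most $(4eqd^4)^d$ greedy sequences of length $d$.

*Listing the sequences.* A sequence with independent vectors $\chi(S_r)$ is greedy exactly when the following linear system in $\theta$ is feasible:

- $\theta_A\le0$ for $|A|=2$;
- $f(S)\ge f(S_r)+1$ for every $r$ and every $S\ne S_r$ satisfying (5).

Indeed, an injective witness can be rescaled to satisfy the system, and a solution can be made injective by a small linear perturbation. The system has size $L^{O(1)}$ and coefficients in $\{0,\pm1\}$, so it is decided in time $L^{O(1)}$. A depth-first search, trying at most $L$ extensions of each greedy prefix, lists all the sequences in the stated time.

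*Recovering the function.* Let $f$ be ferromagnetic with the given values. For small $\eta>0$, the function $f(S)+\eta\sum_{k\in S}2^k$ is injective and preserves the strict inequalities between values of $f$. Along its greedy sequence, $f(S_r)$ is the minimum of $f$ over the sets satisfying (5).

The values $f(S_1),\dots,f(S_{r-1})$ determine $f$ by linearity on all the sets that violate (5). Delete the values of these sets from the multiset. The least remaining value is $f(S_r)$. By induction, the sequence and the multiset determine $f$. We run this procedure on every sequence of length $d$, and keep the outputs that are ferromagnetic and have the required values. □

If $(\tau,\varepsilon)$ is a local solution, its fit is $s\mapsto f(\varepsilon^1s^1,\dots,\varepsilon^qs^q)$ for a ferromagnetic $f$ with the same multiset of values as $D$. Trying all such $f$ and all $L$ sign vectors solves the local problem in time $L^{O(q\log(2q))}$.

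### 3.3. The complete algorithm

The algorithm has four steps, and it rejects as soon as one of them fails.

1. Compute the canonical form, and a linear interpretation of each variable.
2. Balance the cross couplings, and compute the bundles.
3. Find one local solution at each variable, by the cheapest applicable method above.
4. Balance all the couplings of the interpretations found, apply the flips, and output the graph.

**Proposition 5: Worst-case recognition.** *For every energy (1), this deterministic algorithm decides membership in $\mathcal F_0$. In the positive case it returns valid interpretations and the graph. Its cost is*

$$O\Big(N+\sum_iL_i\log L_i\Big)\;+\sum_{i:\ \mu_i>1}L_i^{\,O\left(\min\{\log^2\mu_i,\ q_i\log(2q_i)\}\right)}.$$

*In particular, the cost is:*

- *$O(N)$ if the numbers of labels are bounded by a constant;*
- *$O(N\log N)$ if there are no twins, and $O(N)$ if moreover all variables have the same number of labels;*
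- *polynomial in $N$ if the $\mu_i$ are bounded by a constant;*
- *$N^{O(\log N\log\log N)}$ in all cases.*

*Proof:* If the algorithm accepts, it has written $E$ in the form (2) with non-negative couplings. Conversely, let $E\in\mathcal F_0$. Steps 1 and 2 succeed by Proposition 1 and Section 2.2. Steps 3 and 4 succeed by Proposition 2, whichever local solutions are found.

The profiles have total length at most $2N$, so step 1 costs $O(N+\sum_iL_i\log L_i)$. There are $O(N)$ nodes and couplings, so steps 2 and 4 cost $O(N)$. Step 3 costs $O(L_i\log L_i)$ when $\mu_i=1$, and is bounded through Propositions 3 and 4 otherwise.

For the second special case, note that a variable without twins has a neighbor. If all variables have $L$ labels, its cost $L\log L$ is absorbed by the $L^2$ entries of an incident matrix. □

The second special case covers the generic energies of [3] in which every variable has a neighbor. With a common number $L$ of labels, it also removes the factor $\log^2L$ from the graph construction of [3, Prop. 5].

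**Corollary (uniqueness):** *If $E\in\mathcal F_0$ has no twins, its valid interpretations are unique up to renumbering the nodes of each variable and flipping entire connected components of the graph of couplings.*

*Proof:* By Proposition 1, two valid systems differ by renumbering and flips. The two ends of a positive coupling must be flipped together. □

### 3.4. Examples

In the experiments of [3], each matrix $(J_{i,j}^{k,l})_{k,l}$ is either the identity, or has zero diagonal and equal off-diagonal entries. These interactions have zeros and ties, so they are not generic. The matrices are invertible, however. There are thus no twins, and both the linear bound and the corollary apply.

With twins, uniqueness can fail badly. Take a single variable with $D=-\sum_{\{k,l\}\in T}J^{k,l}s^ks^l$, where $T$ is a tree on $q\ge3$ nodes carrying $q-1$ distinct positive couplings. The values of $D$ are all the signed sums of the couplings, each taken twice, whatever the shape of the tree. This is a standard instance of Ising models with equal spectra; see [18]. By Cayley's formula, the same energy is represented by $q^{q-3}$ non-isomorphic weighted trees. This number is superpolynomial in $L$, so no method that lists all fits can be polynomial in general.

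## 4. Adding supplementary nodes

Let $\mathcal F_1$ be the family of energies $E(x)=\min_yE'(x,y)$ with $E'\in\mathcal F_0$. Labels are still coded one-to-one, but the graph may contain supplementary nodes. This is the first enlargement of $\mathcal F_0$ in [3, Prop. 1].

Cut functions are submodular, and partial minimization preserves submodularity. An energy in $\mathcal F_1$ is thus submodular for some distributive lattice structures on its label sets. The same holds if infinite edges forbid some states of a variable and the labels are matched one-to-one with the remaining states, since these states are closed under coordinatewise minimum and maximum. The next result covers both settings.

**Proposition 6: Hardness.** *From a 3-CNF formula one can build, in polynomial time, a pairwise energy $E$ with integer tables and at most 16 labels per variable, such that:*

1. *if the formula is satisfiable, then $E\in\mathcal F_1$, with a bounded number of supplementary nodes per variable;*
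2. *otherwise, no distributive lattice structures on the label sets make $E$ submodular.*

*In particular, membership in $\mathcal F_1$ is NP-hard.*

*Proof:* We describe a gadget and the energy, and then prove the two claims.

*A gadget.* We combine the usual nodes for conjunctions [6] with similar nodes for disjunctions. View $b\in\{0,1\}^4$ as a subset of $[4]$. Take a $0/1$ node $\xi_S$ for each $S\subseteq[4]$, and a $0/1$ node $\omega_U$ for each of the 168 upward closed families $U$ of subsets of $[4]$. Put

$$G(b,\xi,\omega)=337\sum_S\xi_S\Big(2|S|-1-2\sum_{k\in S}b_k\Big)+\sum_U\omega_U\Big(1-2\sum_{S\in U}\xi_S\Big).$$

This quadratic is ferromagnetic. In the first term, the coefficient of $\xi_S$ is $-337$ if $S\subseteq b$, and at least $337$ otherwise. Changing $\xi_S$ alters the second term by at most $336$. For fixed $b$, the unique minimizer is therefore $\xi_S=\mathbf 1_{S\subseteq b}$, $\omega_U=\mathbf 1_{b\in U}$. Any other assignment costs at least $1$ more. By symmetry, the minimum equals $\psi(|b|)$ for a fixed integer-valued function $\psi$.

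*The energy.* Let $X$ be a set of 16 labels, with a function $r:X\to\{0,\dots,4\}$ whose levels have sizes $1,4,6,4,1$. Fix a label $u$ of level 2, and name the labels of level 3 $w_1,\dots,w_4$. For $a\in X$, put $r_a=r+\mathbf 1_a$.

Let the formula have $n$ clauses. A *conflict* is a pair $\{(i,t),(j,t')\}$, with $i\ne j$ and $t,t'\in\{1,2,3\}$, such that literal $t$ of clause $i$ negates literal $t'$ of clause $j$. The formula is satisfiable exactly when one position can be chosen in each clause without creating a conflict. Let $c$ be the number of conflicts.

Take a variable $x_i\in X$ for each clause, and a variable $z_a\in\{0,1\}$ for each $a\in X$. Define

$$H=-\sum_{\{a,a'\}}z_az_{a'}-\sum_{i,a}r_a(x_i)z_a+\sum_{\text{conflicts}}\Big[\mathbf 1_{w_t}(x_i)\mathbf 1_{w_{t'}}(x_j)-r_u(x_i)r(x_j)-r(x_i)r_u(x_j)\Big],$$

$$E=H+\Gamma\sum_i\psi(r(x_i)),\qquad\Gamma=120+65n+32c .$$

The first sum runs over pairs of distinct labels. The constant $\Gamma$ is the value of $-H$ when every $x_i$ has level 4 and every $z_a$ equals 1.

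*Claim 1.* Choose positions $t_i$ without conflict. Identify the labels of $x_i$ with the subsets of $[4]$, so that $r$ is the cardinality and the two labels of level 3 above $u$ are $w_{t_i}$ and $w_4$. All the functions $r\pm\mathbf 1_a$ are then non-decreasing.

Each conflict has an unchosen end, say $t\ne t_i$. Write $\alpha=\mathbf 1_{w_t}$ on the labels of $x_i$, and $\alpha'=\mathbf 1_{w_{t'}}$ on those of $x_j$. Since $u$ is not below $w_t$, both functions $r_u\pm\alpha$ are non-decreasing on the labels of $x_i$. The term of this conflict equals

$$-\tfrac12(r_u+\alpha)\otimes(r-\alpha')-\tfrac12(r_u-\alpha)\otimes(r+\alpha')-r\otimes r_u .$$

A non-negative, non-decreasing, integer-valued function is the sum of the indicators of its non-empty superlevel sets at heights $1,2,\dots$. Hence $-H$ is a non-negative combination of products of two factors. Each factor is some $z_a$, or the indicator that some $x_i$ lies in a non-empty upward closed family. Evaluating at the top labeling shows that the coefficients sum to $\Gamma$.

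Attach a copy of $\Gamma G$ to the four nodes of each $x_i$, and replace each indicator in $H$ by the corresponding node $\omega_U$. The result is a ferromagnetic quadratic. With the intended values of the supplementary nodes, it equals $E$. Any other values cost at least $\Gamma$ more in the gadgets, and save at most $\Gamma$ in the remaining terms. The minimum is thus $E$.

*Claim 2.* Suppose that $E$ is submodular on a product of distributive lattices. Take labels $x<x'$ of one variable and $y<y'$ of another. Their total interaction $V$ must satisfy

$$V(x,y)+V(x',y')-V(x,y')-V(x',y)\le0 . \tag{6}$$

The terms $-z_az_{a'}$ force all the binary variables to be ordered alike. Reversing every order if necessary, we may assume $0<1$ for all of them. Then (6), applied to $x_i$ and $z_a$, shows that each $r_a$ is non-decreasing on the lattice of $x_i$. Taking $a=x$ gives $r(x')\ge r(x)+1$ whenever $x<x'$. Chains therefore have at most five elements.

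A finite distributive lattice whose longest chain has $h+1$ elements embeds in the lattice of subsets of an $h$-element set [2]. The lattice of $x_i$ has 16 elements, so it is the lattice of all subsets of $[4]$, and $r$ is the cardinality. The label $u$ lies below exactly two of $w_1,\dots,w_4$. In particular $u<w_{t_i}$ for some $t_i\le3$.

Suppose that $(i,t_i)$ and $(j,t_j)$ form a conflict, and apply (6) to $u<w_{t_i}$ and $u<w_{t_j}$. The function $r_u$ equals 3 on $u$ and on every $w_t$, so the terms containing it contribute zero. Among the products of indicators, the one belonging to this conflict contributes 1 and the others contribute zero. This violates (6). The positions $t_i$ are therefore free of conflicts, and the formula is satisfiable. □

## Discussion

For a bounded number of labels, the contrast is sharp. The generating family $\mathcal F_0$ is recognized in linear time on all inputs (Prop. 5), whereas allowing supplementary nodes makes recognition NP-hard with 16 labels (Prop. 6). In $\mathcal F_0$, the codings of different variables interact only through signs (Prop. 2). Supplementary nodes let a variable choose among several orders of its labels, and its neighbors can detect that choice.

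One case remains only partly solved: classes of twins of unbounded size. It includes the problem of deciding whether $2^q$ given numbers are the values of a ferromagnetic quadratic, for which we have time $2^{O(q^2\log q)}$ and no superpolynomial lower bound. On rational inputs our algorithm handles only numbers of polynomial length. Membership in $\mathcal F_0$ is therefore not NP-hard, unless every problem in NP can be solved in quasi-polynomial time.
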